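# What Does a Determinant Constraint Exclude? The Representation Cost behind Koopman-based Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based generalization bounds measure a deep network by a single product, formed from the determinants of its weight matrices and the $L^2$ Koopman norms of its activations. We ask how small this product can be among the networks that approximate a given map $T$. For width $d\ge2$ and smooth increasing activations, the answer is exactly the Koopman norm $\|K_T\|$. For the Leaky ReLU with slope $a$, it can be larger, but by a factor of at most $a^{-3}$ in every dimension. This rests on a new approximation theorem: Leaky ReLU networks of width $d$ approximate every measurable map in measure while almost all inputs, up to a set of arbitrarily small measure, activate only six neurons in the whole network. We deduce a formula for the Rademacher complexity of the constrained class of unrestricted depth. The formula is exact for smooth activations and exact up to a dimension-free factor for the Leaky ReLU. All of this remains true when every weight matrix has condition number arbitrarily close to one.

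## 1 Introduction

A generalization bound assigns a number to the parameters of a network and promises good test performance when that number is small. To interpret such a bound, one needs to know which functions can be represented while the number stays small. For weight norms, this is the study of representation costs (Savarese et al., 2019; Ongie and Parhi, 2026). For products of matrix operator norms, it is the problem of approximating Lipschitz functions, where constraining each layer can be strictly stronger than constraining the whole map (Anil et al., 2019).

Koopman-based bounds were introduced to explain the generalization of networks with high-rank weights (Hashimoto et al., 2024). Their $L^2$ version, due to Hashimoto et al. (2025), contains no matrix norm. For a network $\Phi_\theta:\mathbb R^d\to\mathbb R^d$ with invertible weights $W_1,\dots,W_L$, it depends on

$$\kappa(\theta)=\prod_{l=1}^{L}|\det W_l|^{-1/2}\prod_{l=1}^{L-1}\|K_{\sigma_l}\|,$$

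where $K_{\sigma_l}$ is the Koopman operator of the $l$th activation. Fix a final transformation $v$, and smooth the model $v\circ\Phi_\theta$ with a Gaussian of width $c^{-1/2}$. The models with $\kappa(\theta)\le q$ then have Rademacher complexity at most

$$q\,\|v\|\sqrt{N_c/S},\qquad N_c=(c/2\pi)^{d/2},\tag{1}$$

where $S$ is the sample size. Related bounds exist for physics-informed and multitask networks (Hashimoto and Iwata, 2026; Mohammadigohari et al., 2026).

The proof of (1) uses the constraint only through $\|K_{\Phi_\theta}\|\le\kappa(\theta)$. For an individual network, a layerwise product of this kind can be exponentially wasteful (Mohammadigohari, 2026). The constraint $\kappa\le q$ might therefore impose much more than (1) extracts from it. For the Leaky ReLU there is a concrete reason to expect this. The inputs that activate $k$ or more neurons carry at most $a^k\kappa^2\|v\|^2$ of the squared norm of the model. Thus a network with bounded $\kappa$ must do its work with boundedly many active neurons per input, however deep it is.

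We determine what the constraint imposes. Let $\operatorname{cost}(T)$ be the smallest limiting value of $\kappa$ along networks converging to $T$. We prove

$$\operatorname{cost}(T)=\|K_T\|\quad\text{(smooth activations)},\qquad \|K_T\|\le\operatorname{cost}(T)\le a^{-3}\|K_T\|\quad\text{(Leaky ReLU)}.$$

The constraint thus limits how much a map compresses volume, and it imposes no regularity. Our contributions are the following.

- We compute the representation cost exactly for smooth increasing activations, including the hyperbolic tangent and the sigmoid on bounded data spaces (Subsection 4.1).
- We show that six active neurons per input suffice for universal approximation by Leaky ReLU networks of width $d$, with no further loss of volume, and that one does not suffice. This determines the cost up to a dimension-free factor (Subsection 4.2).
- We replace (1) by a formula. It shows that the constant in (1) is optimal for smooth activations, gives the true dependence on the determinants, and places the sample threshold at $S\asymp N_c$ for every $q>0$ (Section 5).

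**Notations and remarks.** Throughout, $d\ge2$, functions are real-valued, and maps are Borel. We write $|A|$ for Lebesgue measure, $t_\pm=\max\{\pm t,0\}$, and $e_1,\dots,e_d$ for the standard basis. A *box* is a product of $d$ compact intervals of positive length. The data space $\mathcal X$ is a box or $\mathbb R^d$. The linear part of an affine function $\ell$ is $\dot\ell$. Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Koopman operator

**Definition 1.** For $T:\mathcal X\to\mathbb R^d$, the Koopman operator $K_T:L^2(\mathbb R^d)\to L^2(\mathcal X)$ is $K_Tv=v\circ T$. Its norm $\|K_T\|$ is the least $q$ such that $|T^{-1}(U)|\le q^2|U|$ for all Borel sets $U$. If there is no such $q$, we put $\|K_T\|=\infty$.

We write $T_n\to T$ for convergence in measure on every bounded subset of $\mathcal X$. The following fact is standard.

**Lemma 2.** *If $T_n\to T$ and $\|K_{T_n}\|\le q$, then $\|K_T\|\le q$, and $K_{T_n}v\to K_Tv$ weakly for every $v\in L^2(\mathbb R^d)$.*

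### 2.2 Decreasing rearrangement

For $f\ge0$, let $f^*(t)=\inf\{r\ge0:|\{f>r\}|\le t\}$, and write $f_\pm^*=(f_\pm)^*$ for signed $f$. For $f,g\ge0$, we have $\|f^*\|=\|f\|$ and the Hardy–Littlewood inequality $\int fg\le\int_0^\infty f^*g^*$. Hence $\|f^*-g^*\|\le\|f-g\|$ in $L^2$. The next lemma is a signed form of the classical converse to this inequality (Bennett and Sharpley, 1988, Chapter 2).

**Lemma 3.** *For $v\in L^2(\mathbb R^d)$, $g\in L^2(\mathcal X)$ and $q>0$,*

$$\sup_{\|K_T\|\le q}\langle K_Tv,g\rangle=\int_0^\infty\Big(v_+^*(t/q^2)\,g_+^*(t)+v_-^*(t/q^2)\,g_-^*(t)\Big)\,dt.$$

## 3 Problem Setting

### 3.1 Networks and the layerwise product

A network is a list $\theta=(W_l,b_l)_{l=1}^L$ with $W_l\in GL(d)$ and $b_l\in\mathbb R^d$, of any depth $L\ge1$. Its preactivations and output are

$$z_1(x)=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1},\qquad \Phi_\theta=z_L,$$

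where $\sigma$ acts elementwise.

**Assumption 1.** One of the following holds.

- *Smooth case:* $\sigma$ is $C^2$ and not affine, and $\sigma'>0$. If $\mathcal X=\mathbb R^d$, we also require $\inf\sigma'>0$, so that $K_\sigma$ is bounded.
- *Leaky ReLU case:* $\sigma(t)=\max\{at,t\}$ with $0<a<1$.

For $C$ a box or $\mathbb R^d$, the set $I_{l,i}(C)=z_{l,i}(C)$ is an interval of positive length. Define

$$\kappa_C(\theta)=\prod_{l=1}^L|\det W_l|^{-1/2}\prod_{l=1}^{L-1}\prod_{i=1}^d\Big(\operatorname*{ess\,inf}_{I_{l,i}(C)}\sigma'\Big)^{-1/2},\qquad \kappa=\kappa_{\mathcal X}.$$

The product over $i$ is the norm of $K_\sigma$ on $\prod_iI_{l,i}(C)$. The map $\Phi_\theta$ is injective and locally Lipschitz, and $|\det D\Phi_\theta|\ge\kappa(\theta)^{-2}$ almost everywhere on $\mathcal X$. A change of variables gives

$$\|K_{\Phi_\theta}\|\le\kappa(\theta).\tag{2}$$

Fix $v\in L^2(\mathbb R^d)$. Let $p_{c,x}(y)=(c/\pi)^{d/2}e^{-c\|y-x\|^2}$, whose squared $L^2(\mathbb R^d)$ norm is $N_c$. The regularized class is

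$$\mathcal F_c(q)=\big\{x\mapsto\langle v\circ\Phi_\theta,\,p_{c,x}\rangle_{L^2(\mathcal X)}\ :\ \kappa(\theta)\le q\big\}.$$

**Remark 4.** Subsection 4.1 of Hashimoto et al. (2025) takes $\mathcal X=\mathbb R^d$ and imposes $|\det W_l|^{-1/2}\le D$ on each layer. For the Leaky ReLU, positive homogeneity lets us equalize the numbers $|\det W_l|$ without changing $\Phi_\theta$ or $\kappa(\theta)$. So $\mathcal F_c(q)$ is the union over $L$ of their classes with $D^La^{-d(L-1)/2}=q$. In (1) we have taken their constant $E(c)$ to be $\|p_{c,x}\|$, which is what their proof gives. On a box, their bound has additional factors $\alpha(f_l)\le1$. We omit these, as their regularizers do.

### 3.2 Representation cost

**Definition 5.** For $T:\mathcal X\to\mathbb R^d$, let

$$\operatorname{cost}(T)=\inf\Big\{\liminf_{n\to\infty}\kappa(\theta_n)\ :\ \Phi_{\theta_n}\to T\Big\}.$$

By (2) and Lemma 2, $\operatorname{cost}(T)\ge\|K_T\|$. Our question is how much larger the cost can be.

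## 4 Representation Cost

### 4.1 Smooth activation functions

**Theorem 6.** *In the smooth case, $\operatorname{cost}(T)=\|K_T\|$ for every $T:\mathcal X\to\mathbb R^d$.*

The map $T$ need not be continuous or injective. For example, any permutation of the cells of an arbitrarily fine grid has cost $1$, the same as the identity. The theorem fails for $d=1$, where all networks are monotone.

### 4.2 Leaky ReLU

Call a hidden neuron $(l,i)$, $l<L$, *active* at $x$ if $z_{l,i}(x)>0$. Let $\mathcal J$ be the set of hidden neurons whose preactivation is negative somewhere on $\mathcal X$. When $\mathcal X=\mathbb R^d$, this is all of them. Let $n_\theta(x)$ count the neurons of $\mathcal J$ that are active at $x$. Since $\kappa(\theta)^{-2}=a^{\#\mathcal J}\prod_l|\det W_l|$, the chain rule gives

$$|\det D\Phi_\theta(x)|=\kappa(\theta)^{-2}\,a^{-n_\theta(x)}\qquad\text{for almost every }x\in\mathcal X.\tag{3}$$

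Each active neuron therefore wastes a fixed factor of volume. The next theorem shows that very few are needed.

**Theorem 7 (Six active neurons).** *Consider the Leaky ReLU case. Let $T:\mathcal X\to\mathbb R^d$, let $C\subseteq\mathcal X$ be a box, and let $\varepsilon>0$. There are a network $\theta$ and a set $\Omega\subseteq C$ with $|C\setminus\Omega|<\varepsilon$ such that, for every $x\in\Omega$,*

$$\|\Phi_\theta(x)-T(x)\|<\varepsilon\quad\text{and exactly six hidden neurons are active at }x.$$

*If $\|K_T\|<q<\infty$, the network can be chosen with $\kappa(\theta)\le a^{-3}q$.*

The proof cuts $C$ into small tiles, each of which can be separated from the remaining ones by a hyperplane when its turn comes. Two neurons slide a tile out, and a third puts it into storage. A fourth retrieves it, and the last two slide it into its target position. The storage permits retrieval in any order without touching the other tiles. The tiles are shaped so that they again fit tightly in the target.

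**Theorem 8.** *In the Leaky ReLU case, $\|K_T\|\le\operatorname{cost}(T)\le a^{-3}\|K_T\|$ for every $T:\mathcal X\to\mathbb R^d$.*

For comparison, a single activation layer on $\mathbb R^d$ has Koopman norm $a^{-d/2}$. The factor $a^{-3}$ covers the whole network and does not depend on $d$. Unlike in the smooth case, some loss is unavoidable.

**Proposition 9.** *Consider the Leaky ReLU case, and suppose that the first coordinate of $T(x)$ is $\|x-x_0\|^2$. If $\Phi_{\theta_k}\to T$, then $|\{x\in C:n_{\theta_k}(x)\le1\}|\to0$ for every box $C\subseteq\mathcal X$. Moreover, $\operatorname{cost}(T)\ge a^{-1}\|K_T\|$.*

On $\mathcal X=[1,2]^d$, the map $T(x)=(\|x\|^2,x_2,\dots,x_d)$ is an example with $\|K_T\|<\infty$.

### 4.3 Well-conditioned weight matrices

A matrix with a large determinant can still be close to a low-rank matrix relative to its norm. Our results do not depend on such matrices.

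**Proposition 10.** *Fix $\varepsilon_0>0$. Theorems 6–8 remain true if only networks with $\|W_l\|\,\|W_l^{-1}\|\le1+\varepsilon_0$ for all $l$ are allowed.*

**Comparison with existing approximation results.** Brenier and Gangbo (2003) approximate measure-preserving maps through permutations of small cubes. Neural versions exist for coupling networks (Zhu et al., 2022) and ReLU flows (Geshkovski and Ruiz-Balet, 2026). We borrow the reduction to a permutation from this line of work, as well as the use of two parallel ReLUs to translate a half-space. In those architectures, nonlinear volume-preserving shears are basic blocks and can be used any number of times. By (3), this is not so for the Leaky ReLU.

Cai (2023) proves $L^p$ universality of Leaky ReLU networks of width $d$, without controlling $\kappa$ or the number of active neurons. Existing theory of sparse activation treats wide layers with a separate routing function (Baykal et al., 2022) or the complexity of networks with one hidden layer (Awasthi et al., 2024; Li et al., 2026). We know of no earlier universality theorem at width $d$ with a number of active neurons independent of the accuracy.

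In the smooth case, we use the local Taylor expansions of Kidger and Lyons (2020). We also use the generation of shears by commutators, an idea found in Andersén (1990) and, for neural flows, in Cai and Tai (2026). Our tiles come from the paraboloid lifting of Voronoi diagrams (Edelsbrunner and Seidel, 1986).

## 5 Rademacher Complexity

### 5.1 A formula for every sample

Let $x_1,\dots,x_S\in\mathcal X$, and let $\epsilon_1,\dots,\epsilon_S$ be independent uniform signs. Write $\hat R(\mathcal F)=\mathrm E[\sup_{F\in\mathcal F}S^{-1}\sum_s\epsilon_sF(x_s)]$. Put

$$g=\frac1S\sum_{s=1}^S\epsilon_s\,p_{c,x_s}\Big|_{\mathcal X},\qquad \bar v=v_+^*+v_-^*,\qquad \mathcal R(q)=\int_0^\infty\bar v(t/q^2)\,\mathrm E[g_+^*(t)]\,dt.$$

**Theorem 11.** *For every sample and all $c,q>0$, we have $\mathcal R(q)\le q\|v\|\sqrt{N_c/S}$. In the smooth case,*

$$\hat R(\mathcal F_c(q))=\mathcal R(q).$$

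*In the Leaky ReLU case,*

$$a^6\,\mathcal R(q)\le\mathcal R(a^3q)\le\hat R(\mathcal F_c(q))\le\mathcal R(q).$$

*The same holds under the restriction of Proposition 10.*

In the smooth case, the complexity does not depend on the activation. It depends on $v$ only through the volumes of its level sets.

### 5.2 Uniformly distributed data

Suppose that $[0,1]^d\subseteq\mathcal X$ and that the samples are independent and uniform on $[0,1]^d$. Let $\bar{\mathcal R}(q)$ be the mean of $\mathcal R(q)$ over the sample. For a standard normal $Z$, define $\chi(t)$ by $P(Z>\chi(t))=t$ when $0<t<1/2$, and put $\chi(t)=0$ for $t\ge1/2$. Let $V=\|v_+\|_\infty+\|v_-\|_\infty$.

**Theorem 12.** *Fix $d$, $v\ne0$ and $q>0$, and let $c\to\infty$.*

1. *If $S/N_c\to\infty$, then*
$$\sqrt{S/N_c}\;\bar{\mathcal R}(q)\to\Gamma(q):=\int_0^{1/2}\bar v(t/q^2)\,\chi(t)\,dt.$$
2. *If $S/N_c\to0$ and $v$ is bounded, then $\bar{\mathcal R}(q)\to V/2$.*

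*If $v$ is integrable and bounded, then $\Gamma(q)\sim2\|v\|_{L^1}\,q^2\sqrt{\log(1/q)}$ as $q\to0$, and $\Gamma(q)\to V/\sqrt{2\pi}$ as $q\to\infty$.*

**Remark 13.** Let $v$ be supported on a set of volume $q^{-2}$ on which its values have the standard normal distribution. Then $\Gamma(q)=1=q\|v\|$. So in the smooth case, (1) is asymptotically attained, including its constant. For a fixed transformation such as $v(x)=e^{-\|x\|^2}$, however, (1) has the right order only when $q$ is of order one. For large determinants, the leading coefficient scales like $\prod_l|\det W_l|^{-1}$ up to a logarithm, which is the square of the factor in (1).

**Remark 14.** The value $V/2$ is the Rademacher complexity of the class of *all* functions with values in $[-\|v_-\|_\infty,\|v_+\|_\infty]$. Thus, for both kinds of activation and any fixed $q$, the class fits random signs until $S$ reaches order $N_c$. The factor $N_c$ cannot be removed by requiring large determinants or condition numbers close to one.

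## 6 Conclusion and Limitation

At unrestricted depth, the layerwise product in the $L^2$ Koopman-based bound measures the volume compression of the represented map. This is exact for smooth activations and holds within the factor $a^{-3}$ for the Leaky ReLU. The Rademacher complexity is then given by a rearrangement formula. The determinants set its leading coefficient, while the Gaussian regularization sets the sample threshold.

We have not found the optimal constants for the Leaky ReLU. The least sufficient number of active neurons lies between two and six, and on $[1,2]^d$ the worst ratio $\operatorname{cost}(T)/\|K_T\|$ lies between $a^{-1}$ and $a^{-3}$. Theorem 7 gives no control on its exceptional set. Finally, we treat square weight matrices and let the depth grow. Classes of fixed depth can have smaller complexity.

## Appendix A Proofs

### A.1 Preliminary lemmas

**Proof of Lemma 2.** Every subsequence has a further subsequence converging almost everywhere, so we may assume almost everywhere convergence. For open $U$, Fatou's lemma gives

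$$|T^{-1}(U)|\le\liminf_n|T_n^{-1}(U)|\le q^2|U|.$$

Outer regularity extends this to Borel sets. For $v\in C_c(\mathbb R^d)$ and $g\in L^1\cap L^2$, dominated convergence gives $\langle v\circ T_n,g\rangle\to\langle v\circ T,g\rangle$. Density and the uniform norm bound give the general case. ∎

**Proof of Lemma 3.** Replacing $T$ by $q^{2/d}T$ and $v$ by $v(q^{-2/d}\,\cdot)$, we may assume $q=1$. We have

$$(v\circ T)g\le(v_+\circ T)g_++(v_-\circ T)g_-,\qquad (v_\pm\circ T)^*\le v_\pm^*.$$

The Hardy–Littlewood inequality now gives the upper bound.

Both sides of the identity are continuous in $(v,g)\in L^2\times L^2$. For the lower bound, we may therefore assume that $v$ and $g$ are constant on the cells of a grid of congruent boxes that subdivides $\mathcal X$, and vanish on all but finitely many cells. Translate the cell with the $k$th largest positive value of $g$ onto the cell with the $k$th largest positive value of $v$, as long as both exist. Do the same for $-g$ and $-v$. Translate the remaining cells of $\mathcal X$ onto distinct cells where $v=0$. The resulting map has Koopman norm $1$ and attains the right-hand side. ∎

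### A.2 Moving tiles with six bends

Theorems 6 and 7 share one geometric construction. Fix $\lambda\ge1$. A *$\lambda$-bend* is a map

$$B(x)=x+\ell(x)_+\,u,\qquad \dot\ell(u)=\lambda-1,$$

where $\ell$ is a nonconstant affine function, called the *gate*. A point passing through a composition of bends *activates* a bend if the gate is positive at the point's current position.

A *slide* with gate $\ell$ is an affine map

$$G(x)=x+(\lambda^2-1)\ell(x)\,e+m(x)\,\tau,\qquad \dot\ell(e)=1,\quad\dot\ell(\tau)=\dot m(\tau)=0,$$

where $m$ is affine and $e,\tau\in\mathbb R^d$. Note that $\ell\circ G=\lambda^2\ell$.

**Lemma 15.** *Given a slide $G$ and $M>0$, put $\mu=\dot m(e)$, $m_0=m-\mu\ell$ and $\ell'=\ell-(\lambda/M)m_0$. The maps*

$$B(x)=x+\ell(x)_+\big((\lambda-1)e+(M+\mu)\tau\big),\qquad B'(x)=x+\ell'(x)_+\big((\lambda-1)e-(M/\lambda)\tau\big)$$

*are $\lambda$-bends. On any compact subset of $\{\ell>0\}$, all points activate both bends of $B'\circ B$ when $M$ is large, and $B'\circ B\to G$ uniformly as $M\to\infty$.*

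**Proof.** Since $\dot m_0(e)=\dot m_0(\tau)=0$, both maps are $\lambda$-bends. If $\ell(x)>0$, then $\ell(B(x))=\lambda\ell(x)$ and $m_0(B(x))=m_0(x)$. Hence $\ell'(B(x))=\lambda(\ell(x)-m_0(x)/M)$, which is positive on the compact set for large $M$. Substitution gives

$$B'(B(x))=G(x)-\lambda(\lambda-1)M^{-1}m_0(x)\,e.\qquad∎$$

Write $x=(y,h)\in\mathbb R^{d-1}\times\mathbb R$. Fix $\eta,\delta\in(0,1)$ and put $t=\delta\eta^2$. For $\zeta\in\eta\mathbb Z^{d-1}$ and $j\in\mathbb Z$, define the affine function

$$\ell_{\zeta,j}(y,h)=h+\|y\|^2-\|y-\zeta\|^2-jt.$$

The *tile* with index $(\zeta,j)$ is the parallelepiped

$$\{\|y-\zeta\|_\infty\le\eta/2,\ \ 0\le\ell_{\zeta,j}\le t\}.$$

Its *level* is $j$, and its *core* is

$$\{\|y-\zeta\|_\infty\le(1-\delta)\eta/2,\ \ \delta t/2\le\ell_{\zeta,j}\le(1-\delta/2)t\}.$$

The tiles cover $\mathbb R^d$, have disjoint interiors, and have equal volumes. A core fills the fraction $(1-\delta)^d$ of its tile. The tiles meeting a fixed bounded set have diameter $O(\eta)$. For a core $P$ with index $(\zeta,j)$, write $\zeta_P=\zeta$ and $\ell_P=\ell_{\zeta,j}$.

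**Lemma 16.** *The function $\ell_P$ is positive on $P$ and negative on every other core whose level is at most that of $P$.*

**Proof.** Positivity holds by definition. Let $(y,h)$ lie in the core with index $(\zeta',j')\ne(\zeta,j)$, where $j'\le j$. Then

$$\ell_{\zeta,j}=\ell_{\zeta',j'}-(j-j')t-\big(\|y-\zeta\|^2-\|y-\zeta'\|^2\big),\qquad \ell_{\zeta',j'}<t.$$

If $\zeta=\zeta'$, then $j-j'\ge1$. Otherwise $\zeta-\zeta'=\eta k$ with $k\in\mathbb Z^{d-1}\setminus\{0\}$, and the last bracket is at least $\eta^2\sum_i(k_i^2-(1-\delta)|k_i|)\ge t$. In both cases $\ell_{\zeta,j}<0$. ∎

Let $\Delta=\operatorname{diag}(\lambda^2,1,\dots,1)$ act on $\mathbb R^{d-1}$, and let $\Lambda(y,h)=(\Delta y,\lambda^4h)$. Then $\det\Lambda=\lambda^6$.

**Lemma 17.** *Let $P_1,\dots,P_n$ be distinct cores, and let $Q_1,\dots,Q_n$ be distinct cores. There is a composition $\Psi$ of $6n$ $\lambda$-bends such that, for each $i$, every point of $P_i$ activates exactly six bends and $\Lambda^{-1}\Psi(P_i)$ lies in the tile of $Q_i$.*

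**Proof.** *Step 1: the intended motion.* Put $\alpha_i=\ell_{P_i}$ and $\beta_i=\lambda^4\ell_{Q_i}\circ\Lambda^{-1}$. Their linear parts have the form

$$\dot\alpha_i(y,h)=h+\mathbf a_i\cdot y,\qquad \dot\beta_i(y,h)=h+\mathbf b_i\cdot y.$$

Let $A_i$ be the affine map whose $y$-component is $\Delta(y-\zeta_{P_i}+\zeta_{Q_i})$ and which satisfies $\beta_i\circ A_i=\lambda^4\alpha_i$. Then $A_i(P_i)=\Lambda Q_i$.

Write $k\prec_Pi$ if $k\ne i$ and the level of $P_k$ is at most that of $P_i$. Define $k\prec_Qi$ likewise. By Lemma 16, $\alpha_i>0$ on $P_i$, and $\alpha_i<0$ on $P_k$ for $k\prec_Pi$. By the same lemma, we can choose compact neighborhoods $U_i$ of $\Lambda Q_i$ such that

- $\Lambda^{-1}U_i$ lies in the tile of $Q_i$;
- $\beta_i>0$ on $U_i$, and $\beta_i<0$ on $U_k$ for $k\prec_Qi$.

*Step 2: three slides.* For a small $\omega_i\ge0$ and real parameters $r_i,R_i,s_i$, put

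$$\nu_i=e_1-\dot\alpha_i(e_1)e_d,\qquad \tau_i=-e_d-\omega_ie_1,$$

$$\gamma_i(x)=y_1-\omega_ih-r_i,\qquad m_i(x)=(\Delta\mathbf b_i-\mathbf a_i)\cdot(y-\omega_ihe_1)+s_i.$$

In the last formula, $e_1$ is regarded as a vector in $\mathbb R^{d-1}$. We have $\dot\alpha_i(\nu_i)=\dot\gamma_i(\tau_i)=\dot m_i(\tau_i)=0$. Hence, for any $\nu_i'\in\ker\dot\beta_i$, the following maps are slides:

$$\begin{aligned}G_i^1(x)&=x+(\lambda^2-1)\alpha_i(x)e_d+R_i\nu_i,\\ G_i^2(x)&=x+(\lambda^2-1)\gamma_i(x)e_1+m_i(x)\tau_i,\\ G_i^3(x)&=x+(\lambda^2-1)\beta_i(x)e_d+\nu_i'.\end{aligned}$$

Fix $o_i$ with $\alpha_i(o_i)=0$. For small $\omega_i$ we have $\dot\beta_i(\tau_i)\ne0$. So, given $r_i$ and $R_i$, we can choose $s_i$ such that $\beta_i(G_i^2G_i^1o_i)=0$. We then take $\nu_i'=A_io_i-G_i^2G_i^1o_i$, which lies in $\ker\dot\beta_i$. With these choices, $G_i=G_i^3G_i^2G_i^1$ sends $o_i$ to $A_io_i$.

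The linear part of $G_i$ depends only on $\omega_i$, and does so continuously. At $\omega_i=0$ it equals the linear part of $A_i$. Indeed, the linear parts of the three slides then act as follows.

- The first preserves $y$ and multiplies $\dot\alpha_i$ by $\lambda^2$.
- The second is $(y,h)\mapsto(\Delta y,\,h-(\Delta\mathbf b_i-\mathbf a_i)\cdot y)$, and $\dot\beta_i$ of this image is $\dot\alpha_i(y,h)$.
- The third preserves $y$ and multiplies $\dot\beta_i$ by $\lambda^2$.

Thus $G_i$ does not depend on $r_i$ or $R_i$, and it tends to $A_i$ as $\omega_i\to0$. Fix $0<\omega_1<\dots<\omega_n$ so small that, for all $i$ and $k$,

$$G_i(P_i)\subset\operatorname{int}U_i,\qquad\dot\gamma_i(\nu_i)>0,\qquad\dot\alpha_k(\tau_i)<0,\qquad\dot\beta_k(\tau_i)<0.\tag{4}$$

We also have

$$\dot\gamma_k(\tau_i)=\omega_k-\omega_i<0\qquad(k<i).\tag{5}$$

*Step 3: six bends and a storage set.* We treat $i=1,\dots,n$ in turn, defining six bends and a compact set $\Sigma_i$. Let $Z_i$ be the union of all the $P_k$, all the $U_k$, and $\Sigma_1,\dots,\Sigma_{i-1}$. Choose $r_i$ so large that $\gamma_i<0$ on $Z_i$. Then, using (4), choose $R_i$ so large that $\gamma_i>0$ on $G_i^1(P_i)$. This fixes the three slides. Since $\beta_i\circ G_i^3=\lambda^2\beta_i$ and $G_i(P_i)\subset U_i$, we also have $\beta_i>0$ on $G_i^2G_i^1(P_i)$.

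Replace each slide by the two bends of Lemma 15, with a common parameter $M$. The six gates are, in order,

$$\alpha_i,\ \alpha_i',\ \gamma_i,\ \gamma_i',\ \beta_i,\ \beta_i'.$$

As $M\to\infty$, the coefficients of each primed gate tend to those of the unprimed gate. The differences $\alpha_i'-\alpha_i$ and $\beta_i'-\beta_i$ are constant functions, because the first and third slides have constant $m$.

Let $\Sigma_i$ be the image of $P_i$ under the first three bends. Its points have the form $w+M\rho\,\tau_i$, where $w$ stays bounded and $\rho$ stays above a positive constant as $M\to\infty$. Hence any fixed affine function $f$ with $\dot f(\tau_i)<0$ tends to $-\infty$ uniformly on $\Sigma_i$.

We can therefore fix $M$ so large that the following hold.

- **(a)** Every point of $P_i$, passed through these six bends, activates all of them and ends in $U_i$.
- **(b)** The gates $\alpha_i,\alpha_i'$ are negative on $P_k$ for $k\prec_Pi$, and $\beta_i,\beta_i'$ are negative on $U_k$ for $k\prec_Qi$. Also $|\alpha_i'-\alpha_i|\le1$ and $|\beta_i'-\beta_i|\le1$ everywhere.
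- **(c)** The gates $\gamma_i,\gamma_i'$ are negative on $Z_i$, and $\dot\gamma_i'(\tau_k)<0$ for $k>i$.
- **(d)** On $\Sigma_i$ we have $\alpha_k,\beta_k<-1$ for all $k$, and $\gamma_k,\gamma_k'<0$ for $k<i$.

For (a), apply Lemma 15 on small compact neighborhoods of $P_i$, $G_i^1(P_i)$ and $G_i^2G_i^1(P_i)$. Properties (b) and (c) follow from the convergence of the gates and (5). Property (d) follows from (4), (5), and (c) for the earlier indices.

When the induction is complete, all the gates $\alpha_i,\alpha_i',\beta_i,\beta_i'$ are negative on every $\Sigma_k$. The gates $\gamma_i,\gamma_i'$ are negative on every $P_k$, every $U_k$, and every $\Sigma_k$ with $k\ne i$.

*Step 4: the order of the bends.* First go through the indices in order of nonincreasing level of $P_i$, applying the first three bends of each. When index $i$ is handled, any other piece lies either in $P_k$ with $k\prec_Pi$ or in $\Sigma_k$. The three gates are negative there, so that piece neither moves nor activates a bend.

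Next go through the indices in order of nondecreasing level of $Q_i$, applying the last three bends of each. Now any other piece lies either in $\Sigma_k$ or in $U_k$ with $k\prec_Qi$. Again the three gates are negative there.

Each piece is thus affected only by its own six bends, and (a) completes the proof. ∎

**Lemma 18.** *Let $\|K_T\|<q<\infty$, let $C\subseteq\mathcal X$ be a box, and let $\varepsilon>0$. There are a composition $\Psi$ of $\lambda$-bends and a set $\Omega\subseteq C$ with $|C\setminus\Omega|<\varepsilon$ such that every $x\in\Omega$ activates exactly six bends and satisfies $\|q^{-2/d}\Lambda^{-1}\Psi(x)-T(x)\|<\varepsilon$.*

**Proof.** Put $T_0=q^{2/d}T$, so that $\|K_{T_0}\|<1$. Take a grid of open cubes of diameter less than $q^{2/d}\varepsilon$. The cube boundaries have null preimage under $T_0$. By inner regularity, there are finitely many cubes $O_k$ and compact sets $F_k\subseteq C\cap T_0^{-1}(O_k)$ with $|C\setminus\bigcup_kF_k|<\varepsilon/2$. The sets $F_k$ are disjoint, and $|F_k|<|O_k|$.

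Fix $\delta$ with $(1-(1-\delta)^d)(|C|+1)<\varepsilon/2$, and let $\eta\to0$. Eventually no tile meets two of the $F_k$. The tiles meeting $F_k$ have total volume at most $|F_k|+o(1)$, while the tiles contained in $O_k$ have total volume $|O_k|-o(1)$. All tiles have the same volume. So, for small $\eta$, we can assign to the tiles meeting $F_k$ distinct tiles contained in $O_k$.

Apply Lemma 17 to the cores of these tiles, and put $\Omega=(\bigcup_kF_k)\cap(\bigcup_iP_i)$. For small $\eta$, the choice of $\delta$ gives $|C\setminus\Omega|<\varepsilon$. For $x\in\Omega\cap F_k$, both $\Lambda^{-1}\Psi(x)$ and $T_0(x)$ lie in $O_k$. ∎

### A.3 Smooth activation functions

For a box $C$, let $\bar\kappa_C=\kappa_C$ if $\mathcal X$ is bounded, and $\bar\kappa_C=\kappa_{\mathbb R^d}$ otherwise. Call a continuous map $G:\mathbb R^d\to\mathbb R^d$ *free* if, for every box $C$ and every $\varepsilon>0$, some network satisfies

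$$\sup_C\|\Phi_\theta-G\|<\varepsilon,\qquad \bar\kappa_C(\theta)<1+\varepsilon.$$

Locally uniform limits of free maps are free. Compositions $G_2\circ G_1$ of free maps are also free. To see this, approximate $G_2$ on a box containing a neighborhood of $G_1(C)$, and merge the two adjacent affine layers. The determinants multiply, and the intervals $I_{l,i}$ can only shrink. The same argument shows that conjugates of free maps by invertible affine maps are free, since the two new determinants cancel.

**Lemma 19.** *In the smooth case, every $1$-bend is free.*

**Proof.** For continuous $p:\mathbb R\to\mathbb R$, let $H_p(x)=x+p(x_1)e_2$, and let $\mathcal P=\{p:H_p\text{ is free}\}$. By composition and conjugation, $\mathcal P$ is a translation-invariant vector space. It is closed under locally uniform limits.

*The space $\mathcal P$ contains $s^2$.* Fix $\varepsilon>0$ and choose $t_0$ with $\sigma''(t_0)\ne0$. If $\mathcal X=\mathbb R^d$, choose it in the open set $\{\sigma'<(1+\varepsilon)\inf\sigma'\}$. This is possible: otherwise $\sigma'$ would be constant on a component of that set, the component would be closed and hence equal to $\mathbb R$, and $\sigma$ would be affine. Put

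$$\phi(s)=\frac{\sigma(t_0+s)-\sigma(t_0)}{\sigma'(t_0)}.\tag{6}$$

Then $\phi(s)=s+bs^2+o(s^2)$ with $b\ne0$. Consider the linear map

$$A_\delta x=(\delta x_1,\ \delta^3x_2-\delta^2x_1,\ \delta x_3,\dots,\delta x_d),$$

whose inverse is

$$A_\delta^{-1}w=(w_1/\delta,\ w_1/\delta^2+w_2/\delta^3,\ w_3/\delta,\dots,w_d/\delta).$$

On a box, the vector $\phi(A_\delta x)-A_\delta x$ has first coordinate $b\delta^2x_1^2+o(\delta^2)$, second coordinate $O(\delta^4)$, and remaining coordinates $O(\delta^2)$. Hence

$$A_\delta^{-1}\phi(A_\delta x)\to x+bx_1^2e_2$$

uniformly as $\delta\to0$. The left side is a network with one hidden layer and determinant factor $\sigma'(t_0)^{d/2}$. If $\mathcal X$ is bounded, its intervals shrink to $t_0$, so $\bar\kappa_C\to1$. Otherwise $\bar\kappa_C\le(1+\varepsilon)^{d/2}$. Conjugating by a rescaling of $x_2$ replaces $b$ by $1$. Since $\varepsilon$ was arbitrary, $s^2\in\mathcal P$.

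*The space $\mathcal P$ contains all continuous functions.* Let $p\in\mathcal P$ be a polynomial. The map $\tilde H_\delta(x)=x+\delta x_2^2e_1$ is free. With $E_\delta=\operatorname{diag}(1,\delta,1,\dots,1)$, so is $E_\delta^{-1}H_{-p}\tilde H_\delta H_pE_\delta$. This map changes only the first two coordinates, to

$$x_1'=x_1+\delta\big(\delta x_2+p(x_1)\big)^2,\qquad x_2'=x_2+\frac{p(x_1)-p(x_1')}{\delta}.$$

As $\delta\to0$, it converges locally uniformly to $H_{-p'p^2}$. Thus $p'p^2\in\mathcal P$, so $\mathcal P$ contains polynomials of arbitrarily large degree. By taking difference quotients, it contains their derivatives, and hence all polynomials. By the Weierstrass theorem, it contains all continuous functions.

A $1$-bend with $u=0$ is the identity. One with $u\ne0$ equals $H_p$ with $p(s)=s_+$, in affine coordinates where $\ell$ is the first coordinate and $u$ is the second basis vector. ∎

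**Proof of Theorem 6.** We already know that $\operatorname{cost}(T)\ge\|K_T\|$. Let $\|K_T\|<q<\infty$, and apply Lemma 18 with $\lambda=1$, so that $\Lambda=I$. Take $C=\mathcal X$ if $\mathcal X$ is bounded, and an arbitrarily large box otherwise. By Lemma 19, $\Psi$ is free. Hence $q^{-2/d}\Psi$ is approximated uniformly on $C$ by networks with $\kappa<q(1+\varepsilon)$. Letting $\varepsilon\to0$ while $C$ exhausts $\mathcal X$ gives $\operatorname{cost}(T)\le q$. ∎

### A.4 Leaky ReLU

**Proof of Theorem 7.** Put $\lambda=1/a$. Let $B(x)=x+\ell(x)_+u$ be a $\lambda$-bend, and let $C'$ be compact. Since $\dot\ell(u)\ne0$, there is an invertible affine map $A=(\ell,f_2,\dots,f_d)$ with $\dot f_j(u)=0$ and $f_j<0$ on $C'$. On $C'$ we have

$$B=A^{-1}\circ a^{-1}\sigma\circ A.$$

In this layer, the first neuron is active exactly when the bend is activated. The other neurons are inactive on $C'$. The determinants of $A$ and $A^{-1}$ cancel, the scalar $a^{-1}$ contributes $a^{d/2}$ to $\kappa$, and the activation contributes at most $a^{-d/2}$.

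Suppose that $\|K_T\|<q<\infty$, and take $\Psi$ from Lemma 18. Realize each bend as above on the current image of $C$, and append the linear map $q^{-2/d}\Lambda^{-1}$. Its determinant is $q^{-2}a^6$, so the resulting network has $\kappa\le a^{-3}q$. Lemma 18 gives the other assertions.

For general $T$, first approximate it in measure on $C$ by $T'(x)=f(x)+\varepsilon'x$, where $f$ takes finitely many values, say $r$ of them. Then $|T'^{-1}(U)|\le r\varepsilon'^{-d}|U|$, so the previous case applies to $T'$. ∎

**Proof of Theorem 8.** The lower bound was noted after Definition 5. For the upper bound, fix $q>\|K_T\|$ and apply Theorem 7 with $\varepsilon\to0$ and boxes exhausting $\mathcal X$. This gives $\operatorname{cost}(T)\le a^{-3}q$. ∎

**Proof of Proposition 9.** We use the inequality of Brudnyi and Ganzburg (1973). If $P\subset\mathbb R^d$ is a convex body, $F\subseteq P$ has positive measure, and $f$ is a polynomial of degree at most $2$, then

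$$\sup_P|f|\le\big(4d\,|P|/|F|\big)^2\sup_F|f|.\tag{7}$$

Fix a network and $\delta\in(0,1)$. Let $F$ be the set of $x\in C$ such that $n_\theta(x)\le1$ and the first output is within $\delta$ of $\|x-x_0\|^2$. We claim that $|F|=O(\delta^{1/4})$, with a constant depending only on $C$.

Number the neurons of $\mathcal J$ layer by layer, and call their preactivations $\pi_1,\pi_2,\dots$. The other neurons act linearly on $\mathcal X$. Since $\sigma(t)=at+(1-a)t_+$, there are affine functions $\ell_i$ and real coefficients such that, on $\mathcal X$,

$$\pi_i=\ell_i+\sum_{j<i}w_{ij}(\pi_j)_+,\qquad (\Phi_\theta)_1=\ell_0+\sum_jw_j(\pi_j)_+.$$

Let $C_i=\{x\in C:\ell_j(x)\le0\text{ for }1\le j<i\}$ and $P_i=C_i\cap\{\ell_i>0\}$. The sets $P_i$ are convex and disjoint. The first output equals $\ell_0+w_i\ell_i$ on $F\cap P_i$, and it equals $\ell_0$ on $C\setminus\bigcup_iP_i$. Put

$$\delta'=16d^2\delta^{1/2},\qquad Z=\big\{x:\big|\|x-x_0\|^2-\ell_0(x)\big|\le\delta'\big\}.$$

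Then $F\setminus\bigcup_iP_i\subseteq Z$. Completing the square shows that $Z$ lies within distance $\sqrt{2\delta'}$ of a sphere, possibly of radius zero.

The indices with $|F\cap P_i|\le\delta^{1/4}|P_i|$ contribute at most $\delta^{1/4}|C|$ to $|F|$. Call the other indices *heavy*. For a heavy $i$, (7) shows that $f_i=\|x-x_0\|^2-\ell_0-w_i\ell_i$ satisfies $|f_i|\le\delta'$ on $\overline{P_i}$. Since

$$f_i(x)+f_i(x')-2f_i\big((x+x')/2\big)=\|x-x'\|^2/2,$$

the diameter of $P_i$ is at most $\sqrt{8\delta'}$.

If $P_i\ne C_i$, convexity shows that $\overline{P_i}$ meets $\{\ell_i=0\}$, and hence meets $Z$. If $P_i=C_i$, then all later $P_j$ are empty, so this happens for at most one heavy index. Therefore the rest of $F$ is covered by one set of diameter $O(\delta^{1/4})$ and an $O(\delta^{1/4})$-neighborhood of a sphere. The part of any sphere inside $C$ has area at most that of $\partial C$, by monotonicity of the surface area of convex bodies. The claim follows.

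If $\Phi_{\theta_k}\to T$, the claim gives $\limsup_k|\{x\in C:n_{\theta_k}(x)\le1\}|=O(\delta^{1/4})$ for every $\delta$. This proves the first assertion.

For the second, pass to a subsequence along which $\Phi_{\theta_k}\to T$ almost everywhere and $\kappa(\theta_k)$ tends to its lower limit $q$, which we may assume finite. For open $U$, Fatou's lemma and (3) give

$$|C\cap T^{-1}(U)|\le\liminf_k\big|\{x\in C:n_{\theta_k}(x)\ge2,\ \Phi_{\theta_k}(x)\in U\}\big|\le a^2q^2|U|.$$

Letting $C$ exhaust $\mathcal X$, we obtain $\|K_T\|\le aq$. ∎

### A.5 Well-conditioned weight matrices

**Proof of Proposition 10.** Fix a network and a box $C$, with $C=\mathcal X$ if $\mathcal X$ is bounded. By the polar decomposition, each $W_l$ has the form $O\,(P^{1/k})^k$ with $O$ orthogonal and $P$ positive definite. For large $k$, every factor has condition number at most $1+\varepsilon_0$.

Between consecutive factors, insert the layer $J_\delta(x)=\delta^{-1}\phi(\delta x)$, with $\phi$ as in (6). In the Leaky ReLU case, take $t_0=-1$. The weights of $J_\delta$ are scalar matrices, so the new network satisfies the restriction. As $\delta\to0$, we have $J_\delta\to\mathrm{id}$ locally uniformly, so the new network converges to the old one uniformly on $C$.

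In the Leaky ReLU case, the inserted neurons have negative preactivations on $C$ for small $\delta$. The outputs and activation counts on $C$ are then unchanged, and so is $\kappa$.

In the smooth case with $\mathcal X$ bounded, the intervals of the old neurons converge to their former values, and those of the new neurons shrink to $t_0$. Thus $\kappa$ converges to its former value. In the smooth case with $\mathcal X=\mathbb R^d$, each inserted layer multiplies $\kappa$ by $(\sigma'(t_0)/\inf\sigma')^{d/2}$. Since the number of inserted layers is fixed, we can choose $t_0$ to make the total factor arbitrarily close to $1$. ∎

### A.6 Rademacher complexity

**Proof of Theorem 11.** By definition,

$$\hat R(\mathcal F_c(q))=\mathrm E\Big[\sup_{\kappa(\theta)\le q}\langle K_{\Phi_\theta}v,g\rangle\Big].$$

Since $g$ and $-g$ have the same law, Lemma 3 gives

$$\mathcal R(q)=\mathrm E\Big[\sup_{\|K_T\|\le q}\langle K_Tv,g\rangle\Big].$$

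Thus (2) yields $\hat R(\mathcal F_c(q))\le\mathcal R(q)$. Also $\mathcal R(q)\le q\|v\|\,\mathrm E\|g\|\le q\|v\|\sqrt{N_c/S}$.

Put $q_0=q$ in the smooth case and $q_0=a^3q$ in the Leaky ReLU case. If $\|K_T\|\le q'<q_0$, then $\operatorname{cost}(T)<q$ by Theorem 6 or 8. Hence $T$ is a limit of networks with $\kappa\le q$, and Lemma 2 gives $\hat R(\mathcal F_c(q))\ge\mathcal R(q')$. Dilations are strongly continuous on $L^2(0,\infty)$, so $\mathcal R(q')\to\mathcal R(q_0)$ as $q'\to q_0$.

Finally,

$$q^{-2}\mathcal R(q)=\int_0^\infty\bar v(u)\,\mathrm E[g_+^*(q^2u)]\,du$$

is nonincreasing in $q$. This gives $\mathcal R(a^3q)\ge a^6\mathcal R(q)$. By Proposition 10, the same proof applies to well-conditioned networks. ∎

**Proof of Theorem 12.** Here $\mathrm E$ averages over both the signs and the samples, and $C=[0,1]^d$.

*Part 1.* Put $Y=\sqrt{S/N_c}\,g$. For interior points $y,y'$ of $C$,

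$$\mathrm E[Y(y)Y(y')]=N_c^{-1}\int_Cp_{c,x}(y)\,p_{c,x}(y')\,dx.$$

This tends to $1$ if $y=y'$, and to $0$ otherwise. The independent centered summands of $Y(y)$ are bounded by $2^{d/2}\sqrt{N_c/S}\to0$. By the Lindeberg theorem, $(Y(y),Y(y'))$ converges in law to a pair of independent standard normals when $y\ne y'$. Computing the first two moments by Fubini's theorem and bounded convergence, we get

$$|\{y\in C:Y(y)>r\}|\to P(Z>r)\quad\text{in probability, for every }r>0.$$

We have $\mathrm E\|Y\|^2\le1$ and $\mathrm E\int_CY^2\to1$. Hence $\mathrm E\int_{\mathcal X\setminus C}Y^2\to0$, and the same limit holds with $\mathcal X$ in place of $C$. It follows that $Y_+^*(t)\to\chi(t)$ in probability for every $t>0$.

Fatou's lemma gives $\liminf\mathrm E\langle Y_+^*,\chi\rangle\ge\|\chi\|^2=1/2$, and symmetry gives $\mathrm E\|Y_+^*\|^2\le1/2$. Therefore $\mathrm E\|Y_+^*-\chi\|^2\to0$. Pairing with $\bar v(\cdot/q^2)\in L^2(0,\infty)$ proves Part 1.

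*Part 2.* Since $\bar v\le V$ and $\mathrm E\int g_+\le1/2$, we have $\bar{\mathcal R}(q)\le V/2$.

Choose radii $\rho$ with $\rho\sqrt c\to\infty$ and $S\rho^d\to0$, and let $B_s$ be the ball of radius $\rho$ about $x_s$. Call $s$ *isolated* if $B_s$ lies in $C$ and meets no other ball. This event does not depend on the signs, and its probability tends to $1$. Let $U$ be the union of the isolated balls, and put $t_1=S|B_1|$. Then $|U|\le t_1\to0$, and

$$\mathrm E\int_0^{t_1}g_+^*\ge\frac12\,\mathrm E\int_U|g|\ge\frac12\,\mathrm E\sum_{s\text{ isolated}}\epsilon_s\int_{B_s}g=\frac1{2S}\,\mathrm E\sum_{s\text{ isolated}}\int_{B_s}p_{c,x_s}\to\frac12.$$

Since $\bar{\mathcal R}(q)\ge\bar v(t_1/q^2)\,\mathrm E\int_0^{t_1}g_+^*$ and $\bar v(t_1/q^2)\to V$, Part 2 follows.

*The limits of $\Gamma$.* Write $\Gamma(q)=q^2\int_0^\infty\bar v(u)\chi(q^2u)\,du$. The normal tail satisfies $\chi(t)\le\sqrt{2(\log(1/t))_+}$, and the ratio of the two sides tends to $1$ as $t\to0$. Thus $\chi(q^2u)/(2\sqrt{\log(1/q)})\to1$ as $q\to0$. For small $q$, this ratio is at most $1+\sqrt{(\log(1/u))_+}$. Since $\bar v\in L^1\cap L^2$ and $\int\bar v=\|v\|_{L^1}$, dominated convergence gives the first limit. The second follows from monotone convergence and $\int_0^{1/2}\chi=\mathrm E[Z_+]=1/\sqrt{2\pi}$. ∎
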